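\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the limits of Borel merging for the multivariate Chatterjee-Spearman test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2024) extended the Chatterjee-Spearman and Chatterjee-Kendall tests to random vectors by merging each vector into a scalar with a Borel isomorphism, and observed low power against linear relationships. We determine how much a better isomorphism can help in the worst case. We consider standard normal vectors of growing, polynomially related dimensions $p\le q$. They are dependent through one unknown pair of linear indices, whose correlation is at least a fixed $\rho\in(0,2/\pi)$ in absolute value. First, we show that with the best isomorphisms chosen in advance, the required sample size has exact order $p^6q^2/\log^4q$. The lower bound uses the Borsuk-Ulam theorem, and a new isomorphism attains it, whereas the binary expansion needs exponentially many samples. Second, we obtain the corresponding orders $p^3q^3/\log^2q$ for the tests based on $D$, $R$ and $\tau^*$, and $(pq)^{3/2}/\log^2q$ for the best of all tests based on the merged ranks. Finally, if the merging may be random, the order for the combined tests falls to $pq$.
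\end{abstract}

\section{Introduction}
Suppose that $(\X_i,\Y_i)_{i=1,\dots,n}$ are $i.i.d.$ copies of a pair of continuous random vectors $\X\in\mathbb{R}^p$ and $\Y\in\mathbb{R}^q$, and that we wish to test
\begin{align*}
H_0&:\X\perp\Y,\\
H_a&:\X\not\perp\Y.
\end{align*}

For scalar data, sort the pairs by their first coordinate and let $r_i$ be the rank of the second coordinate of the $i$th pair. Chatterjee's correlation \cite{chatterjee} is
\[
\xi_n=1-\frac{3\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{n^2-1}.
\]
We write $\xi_n'$ for the same statistic with the coordinates exchanged. Zhang \cite{Zhang23,Zhang24} combined these with Spearman's $S_n$ or Kendall's $\tau_n$. After standardizing each component, the combined statistics are
\[
\widetilde I^S_n=\max\Big\{|S_n|,\sqrt{5/2}\,\xi_n,\sqrt{5/2}\,\xi_n'\Big\},\qquad
\widetilde I^\tau_n=\max\Big\{\tfrac32|\tau_n|,\sqrt{5/2}\,\xi_n,\sqrt{5/2}\,\xi_n'\Big\}.
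\]
By Theorem 1 and Appendix A.5 of \cite{Zhang24}, independence implies
\begin{equation}\label{null}
\sqrt n\,(S_n,\xi_n,\xi_n')\xrightarrow{d}N\big[0,\mathrm{diag}(1,2/5,2/5)\big],\qquad \sqrt n\,(\tau_n-2S_n/3)\xrightarrow{P}0.
\end{equation}

For vectors, Chatterjee \cite{survey} proposed to work with $[\eta_1(\X_i),\eta_2(\Y_i)]$, where $\eta_1$ and $\eta_2$ are injective real-valued Borel functions. Such a \emph{merging function} is a Borel isomorphism onto its image. Any choice preserves consistency and (\ref{null}), and the standard choice interlaces binary digits. In the simulations of \cite{Zhang24}, this choice gave the combined tests low power in linear models. Zhang therefore recommended computing $S_n$ and $\tau_n$ from the coordinatewise ranks of Grothe et al.\ \cite{grothe}, while noting that those ranks degenerate in high dimensions.

These findings raise three questions. First, how much of the loss is due to the binary expansion, and how much is shared by all merging functions? Second, are the combined tests sub-optimal compared with Hoeffding's $D$ \cite{HoeffdingD}, Blum-Kiefer-Rosenblatt's $R$ \cite{BKR} and Bergsma-Dassios' $\tau^*$ \cite{BD}? This is a multivariate form of the closing question of \cite{Zhang24}. Third, can any other rank test remove the loss? Table 1 answers all three for a single-index model with normal margins.

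\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline\hline
test & merging functions & sample size & case $p=q=d$\\
\hline
any rank test & binary expansion & at least $2^{q/2}$ & at least $2^{d/2}$\\
$\widetilde I^S_n$, $\widetilde I^\tau_n$ & best fixed & $p^6q^2/\log^4q$ & $d^8/\log^4d$\\
$D$, $R$, $\tau^*$ & best fixed & $p^3q^3/\log^2q$ & $d^6/\log^2d$\\
best rank test & best fixed & $(pq)^{3/2}/\log^2q$ & $d^3/\log^2d$\\
$\widetilde I^S_n$, $\widetilde I^\tau_n$ & best random & $pq$ & $d^2$\\
\hline\hline
\end{tabular}
\caption{Order of the sample size needed to detect every alternative in the model of Section 2.1. The last four rows have matching lower and upper bounds.}
\end{table}

For scalars, the low local power of $\xi_n$ is well understood \cite{ShiHan,auddy} and can be improved \cite{LinHan,AzDette}. For vectors, several coefficients avoid merging altogether \cite{SHDH,AnsariFuchs,HLW}. The lower bound of Ramdas et al.\ \cite{Ramdas}, which applies to all tests, has order $\sqrt{pq}$ in our model. For merged data we know only the numerical evidence in \cite{survey,Zhang24}, and no earlier result that optimizes over the isomorphism.

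The closest arguments come from testing under communication or privacy constraints \cite{ACT,ACFST,SVZ}. Placing the alternative in directions that a fixed channel records poorly is an idea from that literature, where the exponent $3/2$ and the benefit of shared randomness also appear. Our Theorems \ref{thm3} and \ref{thm4} are counterparts of those phenomena for ranks. Theorems \ref{thm1} and \ref{thm2} reflect a further loss, which arises because the statistics accumulate dependence along a single ordering.

Section 2 states the results and gives the construction, and Section 3 discusses their scope. All proofs are in the Appendix.

\section{Method}
\subsection{The model and the binary expansion}
Fix $\alpha\in(0,1)$, $\rho\in(0,2/\pi)$ and $K\ge1$. \emph{Throughout, $p\le q\le p^K$, and limits are taken as $p\to\infty$ and $n\to\infty$.} The positive constants $c$ and $C$ depend only on $\rho$ and $K$. Let $\cH$ be the set of laws of
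\[
\X=Z\bu+\X_\perp,\qquad \Y=Z'\bv+\Y_\perp.
\]
Here $\bu$ and $\bv$ are unit vectors, $\X_\perp\sim N(0,I_p-\bu\bu^\top)$ and $\Y_\perp\sim N(0,I_q-\bv\bv^\top)$. The pair $(Z,Z')$ has any joint law with $N(0,1)$ margins and $|E(ZZ')|\ge\rho$, and $(Z,Z')$, $\X_\perp$, $\Y_\perp$ are independent. Thus $\X$ and $\Y$ are each standard normal.

The \emph{worst-case power} of a test is the infimum of its rejection probability over $\cH$. Merging functions may depend on $n$, $p$, $q$ and $\rho$, and they are nonrandom until Section 2.6. A \emph{rank test} is any test that uses only the ranks of the $\eta_1(\X_i)$ and of the $\eta_2(\Y_i)$. For each named statistic, the critical value is assumed to converge to the upper $\alpha$-quantile of its null limit. This covers both analytical and exact permutation p-values.

Let $g(z)=\tanh(Lz)$, with $L$ fixed so that $\{E[Zg(Z)]\}^2\ge\rho$. This is possible because $(E|Z|)^2=2/\pi$. Our lower bounds use only the laws $P_{\bu,\bv}\in\cH$ whose density with respect to $N(0,I_{p+q})$ is
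\[
1+g(\bu\cdot\bx)\,g(\bv\cdot\mathbf{y}).
\]
These are monotone alternatives, since $Z'$ is stochastically increasing in $Z$.

\begin{Prop}\label{prop1}
Let $\eta_2$ be the binary expansion of \cite{survey}, and let $\bv$ be the last coordinate vector. Suppose that a test uses the $\Y_i$ only through the ranks of the $\eta_2(\Y_i)$ and the coordinatewise comparisons $\one\{\Y_i\le\Y_j\}$. Then, for every $\bu$, its rejection probabilities under $P_{\bu,\bv}$ and $N(0,I_{p+q})$ differ by at most $4n^22^{-q}$.
\end{Prop}

The proof is in Appendix A.1. The proposition applies to both multivariate versions implemented in \cite{Zhang24}.

\subsection{Directions that a merging function neglects}
Let $d\in\{p,q\}$, $\G\sim N(0,I_d)$ and $M=q^{20}$. For a merging function $\eta$, let $F$ be the $c.d.f.$ of $\eta(\G)$, which is continuous. The label $W=\lceil MF(\eta(\G))\rceil$ is then uniform on $\{1,\dots,M\}$. For a unit vector $\theta$, define
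\[
a_\theta(s)=E\big[g(\theta\cdot\G)\,\big|\,W=\lceil Ms\rceil\big],\qquad A_\theta(s)=\int_0^sa_\theta(t)\,dt.
\]
We have $|a_\theta|\le1$, $a_{-\theta}=-a_\theta$ and $A_\theta(1)=0$. Write $\|\cdot\|$ for the $L^2$ norm. The following lemma is proven in Appendix A.2.

\begin{Lem}\label{lem1}
For $d\ge6$ and every merging function, there is a subspace $\cF$ of dimension at least $2d/3$ such that all unit vectors $\theta,\theta'\in\cF$ satisfy
\begin{equation}\label{small}
\|a_\theta\|^2\le\frac{C\log q}{d},\qquad \|a_\theta-a_{\theta'}\|^2\le\frac{C\log q}{d}\,|\theta-\theta'|^2.
\end{equation}
Moreover, some unit vector $\theta\in\cF$ satisfies
\begin{equation}\label{smaller}
\int_0^1A_\theta(s)\,ds=0,\qquad \|A_\theta\|^2\le\frac{C\log q}{d^3}.
\end{equation}
\end{Lem}

\subsection{A rate-optimal merging function}
The construction sorts vectors by the index of one unusually large coordinate. Such indices were used for distributed estimation of correlations in \cite{Hadar}. We take coordinates in two bases, so that by an uncertainty principle in the style of \cite{DS}, no direction is concentrated on a few coordinates in both.

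Let $\cE_d$ consist of the $d$ coordinate vectors and the $d$ rows of the orthogonal Hartley matrix, whose entries are $d^{-1/2}[\cos(2\pi jk/d)+\sin(2\pi jk/d)]$. Define $\lambda$ by $P(Z>\lambda)=d^{-1/2}$, and let $\nu(\bx)=\#\{e\in\cE_d:e\cdot\bx>\lambda\}$. Put
\[
w_e(\bx)=\frac{\one\{e\cdot\bx>\lambda\}\,\one\{\nu(\bx)\le4\sqrt d\}}{4\sqrt d}\quad(e\in\cE_d),\qquad w_0(\bx)=1-\sum_{e\in\cE_d}w_e(\bx)\ge0.
\]
Partition $[0,1)$ into consecutive intervals $I_e$ of lengths $\pi_e=E[w_e(\G)]$, for $e\in\cE_d\cup\{0\}$. For each $\bx$, partition it also into consecutive intervals of lengths $w_e(\bx)$. Let $\omega\mapsto T_d(\bx,\omega)$ map each nonempty interval of the second partition affinely and increasingly onto the corresponding $I_e$. For uniform $\omega$, this amounts to choosing $e$ with probability $w_e(\bx)$ and returning a uniform point of $I_e$.

Let $\omega,\omega'$ be uniform, independent of each other and of the data, and set
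\begin{equation}\label{UV}
U=T_p(\X,\omega),\qquad V=T_q(\Y,\omega').
\end{equation}
The pair $(U,V)$ has uniform margins. It has a constant density, say $1+\delta_{ef}$, on each rectangle $I_e\times I_f$, where $e$ refers to dimension $p$ and $f$ to dimension $q$.

\begin{Lem}\label{lem2}
For large $p$, we have $1/(5d)\le\pi_e\le1/(4d)$ for $e\in\cE_d$ and $d\in\{p,q\}$. In addition, for every law in $\cH$ there is a set $\mathcal{G}\subset\cE_p\times\cE_q$ such that
\[
\max_{(e,f)\in\mathcal{G}}|\delta_{ef}|\le\frac12,\qquad \sum_{(e,f)\in\mathcal{G}}\delta_{ef}^2\ge c\log^2q.
\]
\end{Lem}

The auxiliary randomness can be removed, in the spirit of \cite{DWW}. Let $\beta:\mathbb{R}^d\to(0,1)$ be any Borel injection, and define
\begin{equation}\label{eta}
\eta^{(m)}(\bx)=\frac{\big\lfloor m\,T_d\big(\bx,\;m|\bx|^2\bmod1\big)\big\rfloor+\beta(\bx)}{m},\qquad m=1,2,\dots.
\end{equation}
This is a merging function, because the fractional part of $m\eta^{(m)}(\bx)$ is $\beta(\bx)$.

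\begin{Lem}\label{lem3}
Fix $n$ and $q\ge p\ge2$. As $m\to\infty$, the joint law of the ranks obtained from (\ref{eta}) converges in total variation, uniformly over $\cH$, to that of the ranks of $n$ independent copies of (\ref{UV}).
\end{Lem}

Lemmas \ref{lem2} and \ref{lem3} are proven in Appendices A.3 and A.4.

\subsection{Sample size of the combined tests}
For any pair $(U,V)$ with uniform margins, let $H(s,t)=P(U\le s,V\le t)-st$. The population coefficients can be written as
\begin{gather*}
S=12\iint H,\qquad \tau=\frac23S-4\iint\partial_sH\,\partial_tH,\\
\xi=6\iint(\partial_sH)^2,\qquad \xi'=6\iint(\partial_tH)^2,\qquad D=E[H(U,V)^2],\qquad R=\iint H^2.
\end{gather*}
The formula for $\tau$ is the identity $\tau=1-4\iint(t+\partial_sH)(s+\partial_tH)$ of \cite[Section 5.1]{Nelsen}, integrated by parts. Let $D_n$ and $R_n$ be the unbiased U-statistics for $D$ and $R$. In the absence of ties $\tau_n^*=12D_n+24R_n$, and under independence $nD_n$, $nR_n$ and $n\tau^*_n$ have continuous limit laws; see \cite{DHS}.

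Merged data can have a very irregular copula. We therefore need the following bounds, which assume no smoothness (proof in Appendix A.5).

\begin{Lem}\label{lem4}
Consider $n\ge6$ independent copies of a pair $(U,V)$ with uniform margins. Let $\varepsilon$ be the total variation distance between its law and the uniform law on $[0,1]^2$.
\begin{itemize}
\item[(a)] We have $E\tau_n=\tau$, $|ES_n-S|\le C/n$ and $|E\xi_n|\le\xi+C/n$, and the three variances are at most $C/n$. If the law of $V$ given $U=s$ is constant on each interval of a partition of $[0,1]$ into intervals of length at least $h$, then $E\xi_n\ge[1-2/(nh)]\xi-C/n$.
\item[(b)] For $T\in\{D,R\}$, we have $\Var(T_n)\le C(T/n+1/n^2)$.
\item[(c)] The sample can be coupled with an $i.i.d.$ uniform sample on $[0,1]^2$, whose statistics we denote by $T_n^0$, so that
\[
\Var(T_n-T_n^0)\le\begin{cases}C\varepsilon/n,&T\in\{S,\tau,\xi\},\\ C(T/n+\varepsilon/n^2),&T\in\{D,R\}.\end{cases}
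\]
\end{itemize}
The statements for $\xi_n$ hold for $\xi_n'$ with $U$ and $V$ exchanged, under the same coupling.
\end{Lem}

Lemmas \ref{lem1}--\ref{lem4} lead to our main result (proof in Appendix A.6).

\begin{Thm}\label{thm1}
In the setting of Section 2.1, let $N_1=p^6q^2/\log^4q$.
\begin{itemize}
\item[(i)] If $n/N_1\to0$, then for every choice of merging functions there are alternatives in $\cH$ under which (\ref{null}) still holds. In particular, the worst-case power of $\widetilde I_n^S$ and of $\widetilde I_n^\tau$ is at most $\alpha+o(1)$.
\item[(ii)] If $n/N_1\to\infty$ and the merging functions are (\ref{eta}) with $m=m(n,p,q)$ large enough, then the worst-case power of both tests tends to $1$.
\end{itemize}
\end{Thm}

Part (i) concerns the joint limit of all four components. It therefore also applies to the weighted averages and $L_p$ norms suggested in the discussion of \cite{Zhang24}, with fixed weights and exponent.

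\subsection{Extension to other rank tests}
The same alternatives and merging functions settle the case of $D$, $R$ and $\tau^*$ (proof in Appendix A.6).

\begin{Thm}\label{thm2}
In the setting of Section 2.1, let $N_2=p^3q^3/\log^2q$, and consider the test based on $D_n$, $R_n$ or $\tau_n^*$.
\begin{itemize}
\item[(i)] If $n/N_2\to0$, its worst-case power is at most $\alpha+o(1)$ for every choice of merging functions.
\item[(ii)] If $n/N_2\to\infty$, its worst-case power tends to $1$ for (\ref{eta}) with $m=m(n,p,q)$ large enough.
\end{itemize}
\end{Thm}

Note that $N_1/N_2=p^3/(q\log^2q)$. When each test is given its best merging functions, the combined tests are thus sub-optimal compared with $D$, $R$ and $\tau^*$ if $q\log^2q\ll p^3$, which includes equal dimensions. They are superior if $q\log^2q\gg p^3$.

The next theorem allows an arbitrary function of the ranks (proof in Appendix A.7).

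\begin{Thm}\label{thm3}
In the setting of Section 2.1, let $N_3=(pq)^{3/2}/\log^2q$.
\begin{itemize}
\item[(i)] If $n/N_3\to0$, every rank test of level $\alpha$ has worst-case power at most $\alpha+o(1)$, for every choice of merging functions.
\item[(ii)] If $n/N_3\to\infty$, some rank test of level $\alpha$ has worst-case power tending to $1$ for (\ref{eta}) with $m=m(n,p,q)$ large enough.
\end{itemize}
\end{Thm}

\subsection{Extension to random merging functions}
Now let the merging functions be drawn at random, independently of the data. The rejection probability is averaged over this draw before the infimum over $\cH$ is taken. The following result is proven in Appendix A.8.

\begin{Thm}\label{thm4}
In the setting of Section 2.1, consider the test based on $\widetilde I_n^S$ or $\widetilde I_n^\tau$.
\begin{itemize}
\item[(i)] If $n/(pq)\to0$, its worst-case power is at most $\alpha+o(1)$ for every random choice of merging functions.
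\item[(ii)] If $n/(pq)\to\infty$, its worst-case power tends to $1$ when it is applied to $(\bw\cdot\X_i,\bw'\cdot\Y_i)$, where $\bw,\bw'$ are independent uniform unit vectors.
\end{itemize}
\end{Thm}

A projection can be made injective by using $[\lfloor m\,\bw\cdot\bx\rfloor+\beta(\bx)]/m$. For large $m$ this leaves the ranks unchanged with probability arbitrarily close to one, uniformly over $\cH$.

\section{Discussion and conclusions}
In our model, a better Borel isomorphism reduces the sample size of the combined tests from exponential to polynomial in the dimension. For $p=q=d$, however, no fixed isomorphism improves on the order $d^8/\log^4d$. The exponent has a simple interpretation. A rank carries $O(\log d)$ nats of information about a vector, which costs a factor $(\log d)/d$ for each of the two vectors. The worst direction also forces the signal to change sign on the order of $d$ times along the ordering of the response, which costs a factor $d^{-2}$. Chatterjee's correlation then has size $(\log^2d)/d^4$, and it is detectable only above $n^{-1/2}$. Meanwhile, a single additional constraint on the direction cancels both the Spearman and the Kendall signal.

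The results have some limitations. They concern the worst direction, and Theorem \ref{thm4} shows that a random projection does better in this sense than every rank test with fixed merging functions. The construction (\ref{eta}) is tuned to normal margins and serves to show that the bounds are sharp; we have not optimized its constants or studied it numerically. The lower bounds extend to any class containing $\cH$, but they do not cover $\rho\ge2/\pi$ or merging functions estimated from the data. We also do not address the question of \cite{Zhang24} for univariate local alternatives.

\section*{Appendix}
\subsection*{A.1. Proof of Proposition \ref{prop1}}
The binary digits of $\eta_2(\mathbf{y})$ are a leading $1$, the $q$ sign bits, and the interlaced digits of $|y_1|,\dots,|y_q|$. The position of the binary point depends only on these absolute values.

Consider the event that the $n$ patterns formed by the first $q-1$ signs are distinct and that $\Y_i\le\Y_j$ holds for no $i\ne j$. Under either law it fails with probability at most $\binom n22^{1-q}+n^22^{-q}\le2n^22^{-q}$. On this event, the input of the test is a fixed function of the vectors $(\X_i,Y_{i1},\dots,Y_{i,q-1},|Y_{iq}|)$. Since $g$ is odd, these vectors have the same distribution under both laws. Adding the two failure probabilities gives the bound.

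\subsection*{A.2. Proof of Lemma \ref{lem1}}
Let $k=\lfloor d/6\rfloor$. For a subspace $\mathcal{P}$, let $\G_{\mathcal{P}}$ be the projection of $\G$ onto it. Projections onto mutually orthogonal subspaces $\mathcal{P}_i$ are independent, so the mutual informations satisfy
\begin{equation}\label{info}
\sum_iI(\G_{\mathcal{P}_i};W)\le I(\G;W)\le\log M.
\end{equation}
Take a maximal family of mutually orthogonal planes with $I(\G_{\mathcal{P}_i};W)>(\log M)/k$. By (\ref{info}), it has fewer than $k$ members. The orthogonal complement $\cF$ of their sum has dimension at least $d-2k\ge2d/3$. By maximality, $I(\G_{\mathcal{P}};W)\le(\log M)/k$ for every plane $\mathcal{P}\subset\cF$.

Suppose that $\phi=\phi(\G_{\mathcal{P}})$ satisfies $Ee^{t\phi}\le e^{t^2\sigma^2/2}$ for all real $t$. Let $\mathrm{KL}_w$ be the relative entropy of the law of $\G_{\mathcal{P}}$ given $W=w$ with respect to its unconditional law. The variational formula for relative entropy gives $tE(\phi\mid W=w)\le\mathrm{KL}_w+t^2\sigma^2/2$. Optimizing in $t$ and averaging over $w$ yields
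\begin{equation}\label{DV}
E\{[E(\phi\mid W)]^2\}\le2\sigma^2I(\G_{\mathcal{P}};W).
\end{equation}
The variable $\phi=g(\theta\cdot\G)$ is centered and bounded by $1$, so we may take $\sigma=1$. This proves the first part of (\ref{small}).

For orthonormal $\theta,\zeta\in\cF$, the derivative of $a_{\theta\cos t+\zeta\sin t}$ at $t=0$ is the conditional mean, given $W$, of $\phi=g'(\theta\cdot\G)(\zeta\cdot\G)$. Conditioning on $\theta\cdot\G$ shows that we may take $\sigma=L$. Integrating the resulting bound along a great circle proves the second part of (\ref{small}).

For (\ref{smaller}) we use the Borsuk-Ulam theorem, as is customary in the theory of $n$-widths \cite{Pinkus}. The map
\[
\theta\mapsto\Big(A_\theta(1/k),\dots,A_\theta((k-1)/k),\int_0^1A_\theta\Big)\in\mathbb{R}^k
\]
is continuous and odd on the unit sphere of $\cF$. Since $\dim\cF>k$, it has a zero $\theta$. Then $A_\theta$ vanishes at $j/k$ for all $0\le j\le k$. Wirtinger's inequality on each of the $k$ intervals gives $\|A_\theta\|^2\le\|a_\theta\|^2/(\pi k)^2$, and (\ref{smaller}) follows.

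\subsection*{A.3. Proof of Lemma \ref{lem2}}
The count $\nu(\G)$ is a sum of two $\mathrm{Binomial}(d,d^{-1/2})$ variables. Chernoff's bound gives $P[\nu(\G)>4\sqrt d]\le2\exp(-\sqrt d/3)$. Writing $\ell(z)=\sqrt d\,\one\{z>\lambda\}$, we obtain, uniformly in $e\in\cE_d$,
\begin{equation}\label{trunc}
1-o(1)\le4d\pi_e\le1,\qquad \|w_e(\G)/\pi_e-\ell(e\cdot\G)\|=O(d^{-2}).
\end{equation}

Expand $\ell=\sum_{j\ge0}\gamma_jh_j$ in orthonormal Hermite polynomials. Then $\gamma_0=1$, and $\gamma_1=\kappa_d:=E(Z\mid Z>\lambda)\sim\sqrt{\log d}$. Gaussian hypercontractivity \cite{Nelson} states that $\sum_j\gamma_j^2t^j\le[E\ell(Z)^{1+t}]^{2/(1+t)}$ for $0\le t\le1$. The right side equals $d^{t/(1+t)}$. Taking $t=1/\log d$ gives
\begin{equation}\label{hyper}
\sum_{j\ge2}\gamma_j^2x^{2j}\le3x^4\log^2d\le3x^2\qquad\text{for }|x|\le1/\log d.
\end{equation}

Call $e\in\cE_d$ \emph{good} for a unit vector $\theta$ if $x=e\cdot\theta$ satisfies $1/d\le|x|\le1/\log d$. Let $\psi_e(z)=E[w_e(\G)\mid\theta\cdot\G=z]/\pi_e$. Since $E[h_j(e\cdot\G)\mid\theta\cdot\G=z]=x^jh_j(z)$, relations (\ref{trunc}) and (\ref{hyper}) imply, for good $e$ and large $d$,
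\begin{equation}\label{linear}
\|\psi_e(Z)-1-\kappa_dxZ\|\le2|x|.
\end{equation}

Next, we show that
\begin{equation}\label{energy}
\sum_{e\text{ good}}(e\cdot\theta)^2\ge1-o(1)\qquad\text{uniformly in }\theta.
\end{equation}
The sum over all of $\cE_d$ is $2$. The vectors with $|e\cdot\theta|<1/d$ contribute at most $2/d$. At most $2\log^2d$ vectors have $|e\cdot\theta|>1/\log d$, and their contribution is at most the largest eigenvalue of their Gram matrix. Its off-diagonal entries are bounded by $\sqrt{2/d}$, so this eigenvalue is at most $1+2\sqrt{2/d}\log^2d$. This proves (\ref{energy}).

For a law in $\cH$, let $\mathcal{G}$ be the set of pairs with $e$ good for $\bu$ and $f$ good for $\bv$. Condition on $(Z,Z')$, and apply (\ref{linear}) and the Cauchy-Schwarz inequality. Since $\kappa_p,\kappa_q\to\infty$, we get
\[
\delta_{ef}=E\{[\psi_e(Z)-1][\psi_f(Z')-1]\}=\kappa_p\kappa_q(e\cdot\bu)(f\cdot\bv)\,[E(ZZ')+o(1)],
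\]
uniformly over $\mathcal{G}$ and $\cH$. The definition of a good vector gives $\max_{\mathcal{G}}|\delta_{ef}|=o(1)$. By (\ref{energy}), $\sum_{\mathcal{G}}\delta_{ef}^2\ge c\log p\log q\ge(c/K)\log^2q$.

\subsection*{A.4. Proof of Lemma \ref{lem3}}
Take any sequence $P_m\in\cH$. The margins are fixed, so every subsequence has a further subsequence along which $P_m$ converges weakly to a law $P$ with standard normal margins. It suffices to show that both rank laws have the same limit along it.

For integers $j\ne0$ and $j'$, integrating over $\X_\perp$ first gives
\[
\Big|E_{P_m}\exp\big\{\mathrm{i}(\mathbf{s}\cdot\X+\mathbf{t}\cdot\Y)+2\pi\mathrm{i}m(j|\X|^2+j'|\Y|^2)\big\}\Big|\le(1+16\pi^2m^2j^2)^{-(p-1)/4}\to0.
\]
The case $j'\ne0$ is the same. Hence $(\X,\Y,m|\X|^2\bmod1,m|\Y|^2\bmod1)$ converges in law to the product of $P$ and two uniform laws. So does $(\X,\Y,\omega,\omega')$.

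The functions $w_e$ are locally constant outside finitely many hyperplanes, so $T_p$ and $T_q$ are continuous almost everywhere. Under the limit law their values are uniform, so there are almost surely no ties. Finally, (\ref{eta}) changes these values by at most $1/m$. By the continuous mapping theorem, both rank laws converge to the same limit. They live on a finite set, so their total variation distance tends to zero.

\subsection*{A.5. Proof of Lemma \ref{lem4}}
Couple each observation with a uniform point of $[0,1]^2$, independently over the sample, so that the two differ with probability $\varepsilon$. Let $J$ be the set of indices at which they differ.

\emph{The U-statistics.} Consider a U-statistic of fixed order with symmetric kernel $\phi$, and let $\phi_1$ be the conditional mean of $\phi$ given one observation. Its variance is at most $C[E(\phi_1^2)/n+E(\phi^2)/n^2]$. Also, $\tau_n$ is a U-statistic, and $(n+1)S_n=(n-2)\widetilde S_n+3\tau_n$, where $\widetilde S_n$ is a U-statistic of order three with a bounded kernel and mean $S$. These facts are in \cite{HoeffdingU}. The difference of two coupled U-statistics is a U-statistic of the coupled pairs, whose kernel satisfies $E(\phi^2)\le C\varepsilon$. This proves all claims about $S_n$ and $\tau_n$.

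Put $\chi_{ij}(s,t)=\one\{U_i\le s\}(\one\{V_i\le t\}-\one\{V_j\le t\})$, which has mean $H(s,t)$. The kernel of $T_n$ is the symmetrization of $\chi_{23}(O)\chi_{45}(O)$, where $O=(U_1,V_1)$ for $T=D$ and $O=(U_1,V_6)$ for $T=R$. Given any one observation, at least one of the two factors can be averaged to $H(O)$, and the other is bounded by $1$. Thus $E(\phi_1^2)\le E[H(O)^2]=T$. In particular, $\phi_1=0$ for the uniform sample. The variance bound now gives (b) and the second case of (c).

\emph{The mean of $\xi_n$.} Join the observations into a path in the order of the $U_i$, and let $\Lambda=\sum_i|r_{i+1}-r_i|$. Say that an edge \emph{covers} $k$ if $V_k$ lies strictly between the $V$-values of its endpoints. Each edge contributes to $\Lambda$ one plus the number of indices it covers.

Let $L_k$ be the number of edges that cover $k$ in the path formed without observation $k$. In the full path this number is $L_k$ or $L_k-1$, so $E\Lambda=nEL_n+O(n)$. Since $V_n$ is uniform and independent of the other observations,
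\[
EL_n=E\sum_{i=1}^{n-2}|V_{(i+1)}-V_{(i)}|,
\]
where $(U_{(i)},V_{(i)})$ are the first $n-1$ observations sorted by $U$.

Let $G_s(t)=P(V\le t\mid U=s)-t$, so that $EG_U=0$ and $\xi=6E\|G_U\|^2$. Write $G_i$ for $G_{U_{(i)}}$. Given the $U_j$, the mean of $|V_{(i+1)}-V_{(i)}|$ is
\[
\frac13+\int_0^1(1-2t)(G_i+G_{i+1})(t)\,dt-2\langle G_i,G_{i+1}\rangle.
\]
The sum of the middle terms has expectation $O(1)$, because $EG_U=0$. Therefore
\[
E\xi_n=\frac6nE\sum_{i=1}^{n-2}\langle G_i,G_{i+1}\rangle+O(1/n)=\xi-\frac3nE\sum_{i=1}^{n-2}\|G_{i+1}-G_i\|^2+O(1/n).
\]
The first expression and the Cauchy-Schwarz inequality give $|E\xi_n|\le\xi+C/n$. Suppose now that $G_s$ takes the value $G^{I}$ on each interval $I$ of the partition. Each interval appears in at most two nonzero differences, so
\[
\sum_i\|G_{i+1}-G_i\|^2\le4\sum_I\|G^I\|^2\le\frac{2\xi}{3h}.
\]
This gives the lower bound in (a).

\emph{The variances of $\xi_n$.} Let $\Delta_k$ be $\Lambda$ minus the same statistic computed without observation $k$. If $r_*,r_-,r_+$ are the full-sample $V$-ranks of observation $k$ and of its two path neighbors, then
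\[
\Delta_k=L_k+|r_--r_*|+|r_*-r_+|-|r_--r_+|.
\]
Terms involving a missing neighbor are omitted. Hence $0\le\Delta_k\le3n$. The Efron-Stein inequality \cite{BLM} gives $\Var(\Lambda)\le\sum_kE\Delta_k^2\le9n^3$, so $\Var(\xi_n)\le C/n$.

At most $5|J|$ indices belong to $J$ or are adjacent to $J$ in one of the two coupled paths. Any other $k$ has the same neighbors in both paths, and each of its three ranks changes by at most $|J|$. Deleting or inserting one point changes $L_k$ by at most $2$, so $|L_k-L_k^0|\le4|J|$. Thus $|\Delta_k-\Delta_k^0|\le10|J|$ for such $k$, and
\[
\sum_k(\Delta_k-\Delta_k^0)^2\le45n^2|J|+100n|J|^2\le145n^2|J|.
\]
Applying the Efron-Stein inequality to the coupled pairs gives $\Var(\Lambda-\Lambda^0)\le145n^3\varepsilon$, which completes the proof.

\subsection*{A.6. Proofs of Theorems \ref{thm1} and \ref{thm2}}
\emph{Lower bounds.} Define $a_\bu,A_\bu$ from $\eta_1$ as in Section 2.2, and let $b_\bv,B_\bv$ be the same functions for $\eta_2$. Let $Q_{\bu,\bv}$ be the law on $[0,1]^2$ with density $1+a_\bu(s)b_\bv(t)$. The labels of $(\X,\Y)$ under $P_{\bu,\bv}$ have the same joint law as $(\lceil MU\rceil,\lceil MV\rceil)$ under $Q_{\bu,\bv}$.

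The labels determine the ranks unless two of them coincide in one coordinate, which has probability at most $n^2/M$. In part (i) of all four theorems we eventually have $n\le q^8$, so this probability is at most $q^{-4}$. We may therefore replace $P_{\bu,\bv}$ by $Q_{\bu,\bv}$.

Dropping subscripts, we have $H(s,t)=A(s)B(t)$ under $Q_{\bu,\bv}$. Since $\int Aa=\int A^2a=0$,
\begin{equation}\label{values}
\begin{gathered}
S=\tfrac32\tau=12\int A\int B,\qquad \xi=6\|a\|^2\|B\|^2,\qquad \xi'=6\|A\|^2\|b\|^2,\\
D=R=\|A\|^2\|B\|^2,\qquad \varepsilon\le\|a\|\|b\|.
\end{gathered}
\end{equation}
Lemma \ref{lem4} then gives
\begin{align}
\sqrt n\,E|T_n-T_n^0|&\le C\big[\sqrt n(|S|+\xi+\xi')+\sqrt\varepsilon+n^{-1/2}\big],&&T\in\{S,\tau,\xi,\xi'\},\label{close1}\\
n\,E|T_n-T_n^0|&\le C\big[nR+\sqrt{nR}+\sqrt\varepsilon\big],&&T\in\{D,R,\tau^*\}.\label{close2}
\end{align}
Choose $\bu$ and $\bv$ as in (\ref{smaller}). By Lemma \ref{lem1} and $p\le q$,
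\[
S=0,\qquad \xi+\xi'\le\frac{C\log^2q}{p^3q}=\frac{C}{\sqrt{N_1}},\qquad R\le\frac{C}{N_2},\qquad \varepsilon\le\frac{C\log q}{\sqrt{pq}}\to0.
\]
Hence (\ref{close1}) tends to zero when $n/N_1\to0$, and (\ref{close2}) tends to zero when $n/N_2\to0$. In each case the statistics keep their null limits. The test statistics have continuous limit laws, so the power tends to $\alpha$.

\emph{Upper bounds.} By Lemma \ref{lem3}, we can choose $m$ so that the rank law is within $1/n$ of that of (\ref{UV}), uniformly over $\cH$. It thus suffices to treat (\ref{UV}).

On $I_e\times I_f$, the function $H$ is bilinear with mixed derivative $\delta_{ef}$. An affine function with slope $\delta$ on an interval of length $h$ has squared integral at least $\delta^2h^3/12$. Applying this in one variable, and then in both, gives
\[
\iint_{I_e\times I_f}(\partial_tH)^2\ge\frac{\pi_e^3\pi_f\delta_{ef}^2}{12},\qquad \iint_{I_e\times I_f}H^2\ge\frac{\pi_e^3\pi_f^3\delta_{ef}^2}{144}.
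\]
Sum over $\mathcal{G}$, where the density is at least $1/2$. By Lemma \ref{lem2}, $\xi'\ge c/\sqrt{N_1}$ and $\min(D,R)\ge c/N_2$ throughout $\cH$.

If $n/N_1\to\infty$, Lemma \ref{lem4}(a) with $h=1/(5q)$ shows that $\sqrt n\,\xi_n'$ has a diverging mean and a bounded variance. If $n/N_2\to\infty$ and $T\in\{D,R\}$, then $nT_n$ has mean $nT\to\infty$ and variance at most $C(nT+1)$. All bounds are uniform over $\cH$. Chebyshev's inequality and $\tau_n^*=12D_n+24R_n$ complete both proofs.

\subsection*{A.7. Proof of Theorem \ref{thm3}}
\emph{Lower bound.} We use the second moment method \cite{Ingster}. Draw $\bu$ and $\bv$ independently and uniformly from the unit spheres of the two subspaces in Lemma \ref{lem1}. Let $\mathcal{L}$ be the density of the resulting mixture of the laws $Q_{\bu,\bv}^{\otimes n}$. For an independent copy $(\bu',\bv')$, put $x=\langle a_\bu,a_{\bu'}\rangle$ and $y=\langle b_\bv,b_{\bv'}\rangle$. These variables are independent and bounded by $1$, and
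\[
\int\mathcal{L}^2=E(1+xy)^n\le Ee^{nxy}.
\]
A centered $1$-Lipschitz function $\phi$ on the unit sphere of $\mathbb{R}^k$ satisfies $Ee^{t\phi}\le e^{Ct^2/k}$ \cite{Ledoux}. Given $\bu'$, the variable $x$ is an odd function of $\bu$, with Lipschitz constant at most $C(\log q)/p$ by (\ref{small}). Thus $Ee^{tx}\le e^{t^2\sigma_1^2/2}$ with $\sigma_1=Cp^{-3/2}\log q$. The same holds for $y$ with $\sigma_2=Cq^{-3/2}\log q$. With an independent standard normal $Z$,
\[
Ee^{nxy}\le Ee^{n^2\sigma_1^2y^2/2}=Ee^{n\sigma_1yZ}\le Ee^{n^2\sigma_1^2\sigma_2^2Z^2/2}=(1-n^2\sigma_1^2\sigma_2^2)^{-1/2}.
\]
This tends to $1$ when $n/N_3\to0$. The mixture is then within $o(1)$ of the null law in total variation. By the reduction in A.6, every rank test of level $\alpha$ has average power at most $\alpha+o(1)$ against $P_{\bu,\bv}$.

\emph{Upper bound.} It again suffices to treat (\ref{UV}). We apply a standard quadratic test for contingency tables (see, e.g., \cite{KBW}) to cells defined by ranks.

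Let $k=\lfloor n/5\rfloor$. Cut $[0,1]$ into $40p$ intervals at the order statistics of $U_1,\dots,U_k$ with indices $\lfloor ik/(40p)\rfloor$, $1\le i<40p$, and denote their lengths by $s_i$. In the same way, use $V_1,\dots,V_k$ to obtain $40q$ intervals with lengths $t_j$. Since $k/(q\log q)\to\infty$, Chernoff's bound for sums of uniform spacings shows that, with probability tending to one,
\[
\frac1{80p}\le s_i\le\frac1{20p},\qquad\frac1{80q}\le t_j\le\frac1{20q}\qquad\text{for all }i,j.
\]
This bound uses only the margins. We condition on first $k$ observations for which these inequalities hold.

Form $2k$ disjoint pairs from the remaining observations. For a pair $(U,V),(U',V')$, define the matrix
\[
\Psi_{ij}=\one\{U\text{ is in interval }i\}\big(\one\{V\text{ is in interval }j\}-\one\{V'\text{ is in interval }j\}\big).
\]
Regard $\Psi$ as a vector, with mean $\mu$ and covariance matrix $\Sigma$. Cell $(i,j)$ has probability $\mu_{ij}+s_it_j$, so $\Sigma\preceq2\,\mathrm{diag}(\mu_{ij}+2s_it_j)$. Hence, for an absolute constant $C_0$,
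\[
\sigma^2:=\tr(\Sigma^2)\le C_0\big[|\mu|^2+1/(pq)\big].
\]
Let $\Gamma$ be the inner product of the averages of $\Psi$ over the first $k$ pairs and over the last $k$ pairs. This is a rank statistic, and
\[
E\Gamma=|\mu|^2,\qquad\Var(\Gamma)=\frac{2\mu^\top\Sigma\mu}{k}+\frac{\sigma^2}{k^2}\le\frac{2|\mu|^2\sigma}{k}+\frac{\sigma^2}{k^2}.
\]
Reject when $k\sqrt{pq}\,\Gamma>\sqrt{2C_0/\alpha}$. Under independence $\mu=0$, so the unconditional level is at most $\alpha/2+o(1)$, which is eventually below $\alpha$.

Under $\cH$, each rectangle $I_e\times I_f$ contains a whole cell. Lemma \ref{lem2} therefore gives $|\mu|^2\ge c\log^2q/(pq)^2$. When $n/N_3\to\infty$, both $k\sqrt{pq}\,|\mu|^2$ and $k|\mu|$ diverge, so $\sigma/(k|\mu|^2)\to0$. Consequently $\Gamma/|\mu|^2\to1$ in probability, uniformly over $\cH$, and the worst-case power tends to $1$.

\subsection*{A.8. Proof of Theorem \ref{thm4}}
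\emph{Lower bound.} Fix the merging functions, and let $e_1,\dots,e_p$ be the coordinate vectors. Applying (\ref{info}) and (\ref{DV}) to the coordinate axes gives $\sum_i\|a_{e_i}\|^2\le2\log M$. For each $s$, we can write $A_{e_i}(s)=E[g(e_i\cdot\X)\phi_s(W)]$ with a function $0\le\phi_s\le1$ that does not depend on $i$. The variables $g(e_i\cdot\X)$ are orthogonal with norm at most $1$, so Bessel's inequality gives $\sum_i\|A_{e_i}\|^2\le1$. The same bounds hold for $b$ and $B$.

Let $\bu$ and $\bv$ be independent, uniformly chosen coordinate vectors. By (\ref{values}),
\[
ES^2\le\frac{C}{pq},\qquad E(\xi+\xi')\le\frac{C\log q}{pq},\qquad E\varepsilon^2\le\frac{C\log^2q}{pq}.
\]
If $n/(pq)\to0$, the average of (\ref{close1}) tends to zero, uniformly in the merging functions. The power averaged over $\bu$, $\bv$ and the merging functions therefore tends to $\alpha$. Some fixed pair $(\bu,\bv)$ has power no larger than this average.

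\emph{Upper bound.} Condition on $\bw$ and $\bw'$, and put $x=\bw\cdot\bu$ and $y=\bw'\cdot\bv$. Let $U=\Phi(\bw\cdot\X)$ and $V=\Phi(\bw'\cdot\Y)$, where $\Phi$ is the standard normal $c.d.f.$ Conditioning a function of $\bw\cdot\X$ on $Z$ multiplies its $j$th Hermite coefficient by $x^j$, and similarly for $\Y$.

The first Hermite coefficient of $\Phi$ is $1/(2\sqrt\pi)$, so
\[
S=12\,\mathrm{Cov}(U,V)=\frac3\pi xy\,[E(ZZ')+O(|x|+|y|)].
\]
The same observation shows that the maximal correlation of $U$ and $V$ is at most $|xy|$. Hence $\Var[P(V\le t\mid U)]\le x^2y^2t(1-t)$, which gives $\xi\le x^2y^2$. Likewise $\xi'\le x^2y^2$. By the Cauchy-Schwarz inequality,
\[
|\tau-2S/3|\le\tfrac23\sqrt{\xi\xi'}\le x^2y^2.
\]
The law of $(x,y)$ is the same for all alternatives, and $(\sqrt p\,x,\sqrt q\,y)$ converges to a standard normal pair. If $n/(pq)\to\infty$, it follows that $\sqrt n|S|$ and $\sqrt n|\tau|$ diverge in probability, uniformly over $\cH$. Lemma \ref{lem4}(a) and Chebyshev's inequality complete the proof.

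\begin{thebibliography}{99}
\bibitem{chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \textit{Journal of the American Statistical Association}, 116(536): 2009-2022.
\bibitem{Zhang23} Zhang, Q. (2023). On relationships between Chatterjee's and Spearman's correlation coefficients. Available at arXiv:2302.10131.
\bibitem{Zhang24} Zhang, Q. (2024). On the extensions of the Chatterjee-Spearman test. Available at arXiv:2406.16859.
\bibitem{survey} Chatterjee, S. (2022). A survey of some recent developments in measures of association. Available at arXiv:2211.04702.
\bibitem{grothe} Grothe, O., Schnieders, J. \& Segers, J. (2014). Measuring association and dependence between random vectors. \textit{Journal of Multivariate Analysis}, 123: 96-110.
\bibitem{HoeffdingD} Hoeffding, W. (1948). A non-parametric test of independence. \textit{Annals of Mathematical Statistics}, 19(4): 546-557.
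\bibitem{BKR} Blum, J. R., Kiefer, J. \& Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. \textit{Annals of Mathematical Statistics}, 32(2): 485-498.
\bibitem{BD} Bergsma, W. \& Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \textit{Bernoulli}, 20(2): 1006-1028.
\bibitem{ShiHan} Shi, H., Drton, M. \& Han, F. (2022). On the power of Chatterjee's rank correlation. \textit{Biometrika}, 109(2): 317-333.
\bibitem{auddy} Auddy, A., Deb, N. \& Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \textit{Bernoulli}, 30(2): 1640-1668.
\bibitem{LinHan} Lin, Z. \& Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \textit{Biometrika}, 110(2): 283-299.
\bibitem{AzDette} Azadkia, M. \& Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. Available at arXiv:2602.14206.
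\bibitem{SHDH} Shi, H., Hallin, M., Drton, M. \& Han, F. (2020). On universally consistent and fully distribution-free rank tests of vector independence. Available at arXiv:2007.02186.
\bibitem{AnsariFuchs} Ansari, J. \& Fuchs, S. (2022). A direct extension of Azadkia \& Chatterjee's rank correlation to multi-response vectors. Available at arXiv:2212.01621.
\bibitem{HLW} Huang, W., Li, Z. \& Wang, Y. (2025). A multivariate extension of Azadkia-Chatterjee's rank coefficient. Available at arXiv:2512.07443.
\bibitem{Ramdas} Ramdas, A., Isenberg, D., Singh, A. \& Wasserman, L. (2016). Minimax lower bounds for linear independence testing. \textit{IEEE International Symposium on Information Theory}.
\bibitem{ACT} Acharya, J., Canonne, C. L. \& Tyagi, H. (2020). Distributed signal detection under communication constraints. \textit{Conference on Learning Theory}.
\bibitem{ACFST} Acharya, J., Canonne, C. L., Freitag, C., Sun, Z. \& Tyagi, H. (2021). Inference under information constraints III: Local privacy constraints. Available at arXiv:2101.07981.
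\bibitem{SVZ} Szab\'o, B., Vuursteen, L. \& van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. \textit{Annals of Statistics}, 51(3).
\bibitem{Hadar} Hadar, U. \& Shayevitz, O. (2018). Distributed estimation of Gaussian correlations. Available at arXiv:1805.12472.
\bibitem{DS} Donoho, D. L. \& Stark, P. B. (1989). Uncertainty principles and signal recovery. \textit{SIAM Journal on Applied Mathematics}, 49(3): 906-931.
\bibitem{DWW} Dvoretzky, A., Wald, A. \& Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \textit{Annals of Mathematical Statistics}, 22(1): 1-21.
\bibitem{Nelsen} Nelsen, R. B. (2006). \textit{An Introduction to Copulas}, 2nd edition. Springer.
\bibitem{DHS} Drton, M., Han, F. \& Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. \textit{Annals of Statistics}, 48(6): 3206-3227.
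\bibitem{Pinkus} Pinkus, A. (1985). \textit{$n$-Widths in Approximation Theory}. Springer.
\bibitem{Nelson} Nelson, E. (1973). The free Markoff field. \textit{Journal of Functional Analysis}, 12: 211-227.
\bibitem{HoeffdingU} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Annals of Mathematical Statistics}, 19(3): 293-325.
\bibitem{BLM} Boucheron, S., Lugosi, G. \& Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\bibitem{Ingster} Ingster, Y. I. \& Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{Ledoux} Ledoux, M. (2001). \textit{The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem{KBW} Kim, I., Balakrishnan, S. \& Wasserman, L. (2022). Minimax optimality of permutation tests. \textit{Annals of Statistics}, 50(1): 225-251.
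\end{thebibliography}
\end{document}
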